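# Optimal Routing of Partially Observed Instances to a Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** GENEX, a method for feature acquisition in batch, chooses an expert by hashing the zero-padded observed features with random hyperplanes. We ask which router most consistently sends an instance to the same expert when its observed set is redrawn. Each feature is observed with probability $p$, and consistency is agreement corrected for chance. For sign-symmetric data and $p\le 1/10$, no odd two-way router beats the limiting value $\frac2\pi\arcsin p$ of one hyperplane. For uniform binary features and $p\le10^{-6}$, no router of any kind beats it. For the same features, routing by the first observed feature has value $p/(2-p)$ and is optimal if and only if $p\ge 2/3$. For independent continuous features and many balanced experts, the optimum tends to $p/(2-p)$ at every rate, while the value of stacked hyperplanes tends to zero. The bounds hold in every dimension and need no low-influence assumption. They also give the exact value of correlation distillation from two independent erasures on two intervals of rates.

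## 1 Introduction

In feature acquisition, a learner sees a part $x[O]$ of an instance and decides which other features to obtain. GENEX (Asgaonkar, Jain and De 2023) makes this decision through a router. It pads $x[O]$ with zeros and computes the bucket $\operatorname{sgn}(W^\top x[O])$ for a Gaussian matrix $W$. The bucket determines both the expert and the batch to acquire. Its experiments use four or eight buckets and random observed sets containing about a tenth of the features.

The observed set is partly an accident. A patient who visits two clinics may mention different symptoms at each, and so be sent for different tests. How consistent can a router be, and is the hyperplane the right choice?

### 1.1 Prior work and its limitations

The collision probabilities of hyperplanes (Charikar 2002) and of MinHash (Broder 1997) are known, and Shrivastava and Li (2014) compare them. These calculations do not bound other routers.

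With two balanced buckets, our question is an instance of non-interactive correlation distillation. Witsenhausen (1975) places the optimum between $\frac2\pi\arcsin p$ and $p$. Mossel (2010) shows that the lower value is asymptotically right for functions with small influences. That hypothesis excludes natural competitors, such as reading the first observed feature. Work on erasures has concentrated on a different source, in which one party sees the whole string (Yang 2007; O'Donnell and Wright 2012; Kamath, Kumar and Manurangsi 2026).

Bavarian et al. (2016) prove the bound $p/(2-p)$ when each party must name an element of its own observed set. A router has no such restriction and may combine all the observed values. Appendix B discusses these works further.

### 1.2 Our contributions

**Exact optimality of one hyperplane.** We show that Witsenhausen's lower bound is the optimum for sparse observations. Among odd routers, the range includes the rate $p=1/10$ (Theorem 5).

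**A sharp threshold for dense observations.** On uniform binary features, the first observed feature is an optimal router exactly when $p\ge2/3$. At $p=1/2$, almost every hyperplane is optimal among odd routers (Theorem 6).

**The limit for many experts.** For independent features, no router with small buckets asymptotically beats $p/(2-p)$. A simple router attains this value on continuous features (Theorem 8).

## 2 Problem formulation

**Notation and setup.** Let $x\in\mathbb R^n$ be a random instance, $0<p<1$ and $q=1-p$. The masks $O,O'$ contain each index with probability $p$, independently of each other and of $x$. A *router* $h$ maps a view $(O,x[O])$ to one of finitely many buckets, possibly using a fresh random seed. Let $\mu_b$ be the probability of bucket $b$. We assume that every $\mu_b<1$. Write $G$ for a standard Gaussian, and put

$$A=\sqrt{2/\pi},\qquad H(p)=\frac2\pi\arcsin p,\qquad J(p)=\frac p{2-p}.$$

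**Objective.** Let $\operatorname{Agr}(h)$ be the probability that both views reach the same bucket. The *consistency* of $h$ is Cohen's (1960) kappa:

$$\kappa(h)=\frac{\operatorname{Agr}(h)-\sum_b\mu_b^2}{1-\sum_b\mu_b^2}=\frac{\sum_b\operatorname{Var}\big(\Pr[h=b\mid x]\big)}{\sum_b\mu_b(1-\mu_b)}.$$

It is the share of the variance of the routing decision that the instance explains. It is also a weighted average of the consistencies of the two-way routers "$b$ or not $b$". Hence a bound for all two-way routers is a bound for all routers.

We identify a two-way router with its expected output $f\in[-1,1]$ given the view. Let $m=\mathbb Ef$, and let $C(f)$ be the covariance of its values on the two views. Then $\kappa(f)=C(f)/(1-m^2)$.

**Problem statement.** We seek the largest consistency under three models of the data:

- *Uniform binary:* $x$ is uniform on $\{\pm1\}^n$.
- *Sign-symmetric:* negating any one coordinate preserves the law of $x$.
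- *Independent:* the coordinates are independent, with arbitrary laws.

A two-way router is *odd* if negating the observed values negates $f$. Every hyperplane through the origin is odd, with $\operatorname{sgn}0=0$.

**Bottlenecks.**

*(1) Influential features.* A router may rely on a few coordinates, so a central limit theorem cannot bound it.

*(2) Dependence on the mask.* A router may use a different rule for each observed set.

*(3) No room for error.* Hyperplanes approach $H(p)$. Every error term in a matching upper bound must therefore be absorbed by a loss that the router itself incurs.

## 3 Proposed approach

We first evaluate two routers. We then constrain all routers by coupling three views and by studying their linear parts. Finally, we characterize the optimum. All proofs are in Appendix C.

### 3.1 Two candidate routers

On binary data, the *first-feature router* returns the observed value of least index, or $+1$ if nothing is observed. On continuous data, its $B$-bucket version returns which of $B$ equally likely quantile intervals contains that value. If nothing is observed, it returns a uniform bucket.

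**Proposition 1.**

1. *For i.i.d. features with mean zero and variance one, the consistency of $M$ Gaussian hyperplanes tends almost surely to $\frac{(1+H(p))^M-1}{2^M-1}$ as $n\to\infty$.*
2. *On uniform binary features, the first-feature router has consistency $J(p)$.*
3. *On independent continuous features, its $B$-bucket version is balanced and has consistency $J(p)(1-q^{2n})$.*

### 3.2 A constraint from three views

In Sections 3.2 and 3.3, the data are uniform binary. The view is then the zero-padded vector $z\in\{-1,0,1\}^n$. Each coordinate has the orthonormal basis

$$1,\qquad \xi_i=z_i/\sqrt p,\qquad \zeta_i=(z_i^2-p)/\sqrt{pq}.$$

Let $f_{jl}$ be the projection of $f$ on products with $j$ factors $\xi$ and $l$ factors $\zeta$, and put $W_{jl}=\mathbb Ef_{jl}^2$. Across the two views, $\xi_i$ has correlation $p$, while $\zeta_i$ is uncorrelated with the other view. Therefore

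$$C(f)=\sum_{j\ge1}p^jW_{j0}.$$

An odd router has $W_{jl}=0$ for even $j$.

**Lemma 2.** *For $0\le\delta\le\min(1/2,q/p)$, with $0^0=1$,*

$$\sum_{j,l}\big[2(1-\delta)^j-(1-3\delta)^j\big](1-\delta/q)^l\,W_{jl}\le1 .$$

We take $\delta=q$ for dense observations. For sparse observations we take $\delta=1/2$, which gives

$$\sum_{j,l}\big(2-(-1)^j\big)2^{-j}\tau^lW_{jl}\le1,\qquad \tau=\frac{1-2p}{2q}.\tag{1}$$

### 3.3 The linear part of a router

Put $\alpha=\sqrt{W_{10}}$. For small $p$, the main term of $C(f)$ is $p\alpha^2$.

**Lemma 3.** *If $p\le1/3$, then $\alpha^2\le A^2(1-m^2)(1-m^2/100)$.*

Thus, when $p$ is small, a router that beats the hyperplane must have $\alpha$ close to $A$. Our main estimate treats that case.

**Proposition 4.** *Let $p\le1/10$ and $12p^3\le\beta\le0.12p$. Suppose that $\alpha\ge A-10^{-4}$, and that either $f$ is odd or $\beta\ge12p^2$. Then*

$$C(f)\le H(p)-(1.56p-13\beta)\frac{m^2}{3A}.$$

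### 3.4 Characterization of the optimal routers

**Theorem 5 (Sparse observations).** *The following hold for every $n$.*

1. *For sign-symmetric data and $p\le1/10$, every odd router has $\kappa\le H(p)$.*
2. *For uniform binary data and $p\le10^{-6}$, every router has $\kappa\le H(p)$.*
3. *For uniform binary data and $p\le1/6$, every router has $\kappa\le\frac2\pi p+0.181p^2$.*

Parts 1 and 2 are tight by Proposition 1. Within these classes, learned weights, nonlinear boundaries and mask-specific rules cannot exceed the limiting consistency of one untrained hyperplane.

**Theorem 6 (Dense observations).** *Let the data be uniform binary, with $n\ge2$.*

1. *The maximum of $\kappa$ over all routers equals $J(p)$ if and only if $p\ge2/3$.*
2. *At $p=1/2$, the maximum over odd routers is $(1-4^{-n})/3$. It is attained by $\operatorname{sgn}\langle w,z\rangle$ for almost every $w$.*

Below $2/3$, testing whether $z_1+z_2\ge0$ already beats the first feature. Part 2 explains why the two candidates meet at $H(1/2)=J(1/2)=1/3$.

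**Corollary 7.** *Let $\rho^\star(p)$ be the supremum of $\mathbb E[f(z)g(z')]$ over all $n$ and all mean-zero $f,g$ with values in $[-1,1]$, where $z,z'$ are two views of a uniform string. Then $\rho^\star(p)=H(p)$ for $p\le10^{-6}$, and $\rho^\star(p)=J(p)$ for $p\ge2/3$.*

The last result covers every rate and every product law.

**Theorem 8 (Many experts).** *For independent features, every router whose buckets have probability at most $\mu<1$ satisfies*

$$\operatorname{Agr}(h)\le J(p)+O_p\big((\log(1/\mu))^{-1/2}\big).$$

*The constant does not depend on $n$ or on the laws of the features.*

Together with Proposition 1(3), this shows that for independent continuous features, the supremum of $\kappa$ over $n$ and over balanced $B$-bucket routers tends to $J(p)$ as $B\to\infty$.

## 4 Numerical comparison

The table evaluates Proposition 1 for i.i.d. standard Gaussian features, $p=1/10$ and $n\to\infty$.

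| Router | $B=2$ | $B=4$ | $B=8$ | $B\to\infty$ |
|---|---|---|---|---|
| $\log_2B$ hyperplanes | 0.0638 | 0.0439 | 0.0291 | 0 |
| First feature | 0.0526 | 0.0526 | 0.0526 | 0.0526 |

The upper left entry is optimal among odd routers, and the lower right entry is optimal among balanced routers. At the bucket counts used by GENEX, the first-feature router is the more consistent of the two. On uniform binary data at this rate, no router exceeds $0.0655$.

## 5 Conclusion

The most consistent router depends on the observation rate and on the number of experts. In the models above, one hyperplane is optimal for sparse views. The first observed feature is optimal for dense views, and asymptotically for many experts. We conjecture that for odd routers on uniform binary data, the supremum over $n$ is $\max\{H(p),J(p)\}$ at every rate.

# Appendix

## A Limitations

**(1)** We do not determine the optimum for odd routers on $(1/10,1/2)\cup(1/2,2/3)$, or for unrestricted routers on $(10^{-6},2/3)$. The endpoints $1/10$ and $10^{-6}$ have not been optimized.

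**(2)** Consistency is one property of a router. We prove nothing about the accuracy of the experts, and an application may benefit from routing on the mask itself.

**(3)** Our data models exclude the strong correlations between pixels in real images.

## B Additional discussion of related work

**Erasures on one side.** When one party sees all of $x$, O'Donnell and Wright (2012) prove that a dictator is optimal for $p\ge1/2$. Below $1/2$, finite majority can fail to be optimal (Ivanisvili and Xie 2025). Kamath, Kumar and Manurangsi (2026) nearly determine the range of this failure and conjecture the bound $\frac2\pi\arcsin\sqrt p$. For odd $f$, that problem concerns the $L^1$ norm of $\mathbb E[f\mid x]$. Ours concerns its squared $L^2$ norm, which those bounds do not determine.

**The first feature.** This router is a form of MinHash. Weinberger and Shayevitz (2018) study it in a guessing problem under the name Greedy Dictator.

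**Sources of the techniques.** Lemma 2 follows the use of three-point inequalities by Kalai (2002) and Kindler and O'Donnell (2012). Lemma 3 uses Haagerup's (1981) integral method. It is an analogue, without influence assumptions, of the $2/\pi$ theorem of Khot et al. (2007). Theorem 5 is a discrete counterpart of Borell's (1985) inequality, which our proof does not use. The final counting step for Theorem 8 adapts Bavarian et al. (2016).

## C Proofs of the technical results

### C.1 Proof of Proposition 1

Almost surely, $W^\top W/n\to I_M$ and the largest squared row norm of $W$ is $o(n)$. By the Lindeberg–Feller theorem, the normalized projections of the two views converge to $M$ independent Gaussian pairs of correlation $p$. By Sheppard's formula, each pair agrees in sign with probability $(1+H(p))/2$. This gives part 1.

In part 2, $\mathbb E[f\mid x]=q^n+\sum_ipq^{i-1}x_i$. Hence $m=q^n$ and $C(f)=J(p)(1-q^{2n})$.

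In part 3, the masks have the same first index with probability $J(p)(1-q^{2n})$. Otherwise, the two buckets are independent and uniform. ∎

### C.2 Proof of Lemma 2

Independently for each $i$, choose $(z_i^0,z_i^1,z_i^2)$ as follows, and then multiply it by a fair sign:

- each of $(1,1,0)$, $(0,1,1)$ and $(1,0,-1)$ with probability $\delta p$;
- $(1,1,1)$ with probability $(1-2\delta)p$;
- $(0,0,0)$ with probability $q-\delta p$.

Each $z^k$ has the law of a view. The correlation of $\xi_i$ is $1-\delta$ for the pairs $(0,1)$ and $(1,2)$, and $1-3\delta$ for the pair $(0,2)$. The correlation of $\zeta_i$ is $1-\delta/q$ for each pair. Mixed correlations vanish because of the fair sign. The sum in the lemma therefore equals

$$\mathbb E\big[f(z^0)f(z^1)+f(z^1)f(z^2)-f(z^0)f(z^2)\big].\tag{2}$$

The integrand is multilinear in the three values and is at most $1$ on $\{\pm1\}^3$. So it is at most $1$ on $[-1,1]^3$. ∎

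### C.3 Proof of Lemma 3

Assume $\alpha>0$. Write $f_{10}=\alpha\ell$, where $\ell=\sum_iw_iz_i$. With $a_i=\sqrt p\,w_i$, we have $\sum_ia_i^2=1$ and $\alpha=\mathbb E[f\ell]$. Define

$$\phi(u)=q+p\cos u,\qquad r(u)=\frac{\sin u}{u\phi(u)},\qquad \Phi(s)=\mathbb E\cos(s\ell)=\prod_i\phi(w_is)=e^{-s^2/2+D(s)}.$$

Differentiating $\log\phi(u)+pu^2/2$ gives

$$D(s)=p\sum_i\int_0^{|w_i|s}u\,(1-r(u))\,du.\tag{3}$$

For $u\ge0$, we have the Cusa–Huygens bound $|\sin u|\le u(2+\cos u)/3$. On $[0,\pi]$ it holds because $3\sin u/(2+\cos u)$ has derivative at most $1$. Beyond $\pi$, the right side exceeds $1$. Consequently,

$$|r(u)|\le1-(\tfrac13-p)(1-\cos u),\qquad\text{and so}\qquad D\ge0.\tag{4}$$

We will use the identity

$$|y|=\frac2\pi\int_0^\infty\frac{1-\cos sy}{s^2}\,ds.\tag{5}$$

Let $V$ be an independent triangular variable on $[-3\theta,3\theta]$. It has $\mathbb E|V|=\theta$ and a nonnegative characteristic function. Apply Jensen's inequality given the sign of $V$, and then (4) and (5). This gives

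$$\mathbb E\max(|\ell|,\theta)\le\mathbb E|\ell+V|\le\mathbb E|G+V|.$$

The even function $v\mapsto\mathbb E|G+v|$ has second derivative $Ae^{-v^2/2}$. It is therefore at most $A(1+v^2/2-v^4/24+v^6/240)$. The second, fourth and sixth moments of $V$ are $\frac32\theta^2$, $\frac{27}5\theta^4$ and $\frac{729}{28}\theta^6$. Hence, for $\theta^2\le0.4$,

$$\mathbb E\max(|\ell|,\theta)\le A(1+0.75\theta^2-0.18\theta^4)\le A\sqrt{1+1.55\theta^2}.\tag{6}$$

Negating $f$ if necessary, assume $m\ge0$.

*Case $m\le0.6$.* By the symmetry of $\ell$,

$$\alpha+\theta m=\mathbb E[f(\ell+\theta)]\le\mathbb E|\ell+\theta|=\mathbb E\max(|\ell|,\theta).$$

Take $\theta=Am/\sqrt{1-m^2}$, so that $\theta^2<0.4$. Since $1.55A^2<0.987$, (6) gives

$$\alpha\le\frac{A\big(\sqrt{1-0.013m^2}-m^2\big)}{\sqrt{1-m^2}}\le A\sqrt{1-m^2}\,(1-0.0065m^2).$$

Squaring proves the claim.

*Case $m>0.6$.* Let $\ell_-=\max(-\ell,0)$. We have $\mathbb E(1-f)^2\le2(1-m)$ and $\mathbb E\ell_-^2=1/2$. So

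$$\alpha^2\le\big(\mathbb E[(1-f)\ell_-]\big)^2\le1-m\le\frac{1-m^2}{1.6}\le0.99A^2(1-m^2).\qquad∎$$

### C.4 Proof of Proposition 4

We keep the notation of C.3 and assume $m\ge0$. We will add a multiple of (1) to the objective and complete a square around the Gaussian halfspace.

**Step 1: measuring the loss.** By (4) and (5), the measure

$$\sigma(ds)=\frac2\pi\big(\Phi(s)-e^{-s^2/2}\big)\frac{ds}{s^2}\qquad(s>0)$$

is nonnegative, with total mass $\Delta=A-\mathbb E|\ell|$. Put

$$\mathsf d=1-f\operatorname{sgn}\ell\in[0,2],\quad \eta=\mathbb E[\mathsf d|\ell|],\quad \eta_0=\mathbb E[\mathsf d\min(|\ell|,1)],\quad \omega=p\sum_iw_i^4.$$

Then $\Delta+\eta=A-\alpha\le10^{-4}$. Also $\alpha|a_i|=|\mathbb Ef\xi_i|\le\sqrt p$, so $w_i^2\le\alpha^{-2}\le1.6$.

For $u\ge0$,

$$\tfrac7{30}\big(u^2/2-u^4/24\big)\le1-r(u)\le u^2/6.\tag{7}$$

The lower bound follows from (4). For the upper bound, use $r(u)\ge\sin u/u$ on $[0,\pi]$, and $|r(u)|\le1/(0.8\pi)$ beyond $\pi$. By (3),

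$$\frac{7\omega}{30}\Big(\frac{s^4}8-\frac{1.6s^6}{144}\Big)\le D(s)\le\frac{\omega s^4}{24}.$$

Since $\Phi\le1$, we have $D\le e^D-1\le De^{s^2/2}$. Hence

$$e^{D(s)}-1\le\frac{\omega s^4}{24}e^{s^2/2},\qquad \sigma(ds)\le\frac2\pi\frac{\omega s^2}{24}\,ds,\qquad \Delta\ge\frac{7A}{30}\Big(\frac18-\frac1{30}\Big)\omega\ge\frac\omega{59}.\tag{8}$$

In particular, $\omega\le0.0059$ and $\mathbb E\ell^4\le3+\omega\le4$, so $\mathbb E|\ell|^3\le2$. Two applications of Cauchy–Schwarz give $\mathbb E[\mathsf d\ell^2]\le2\sqrt\eta$ and

$$\eta^2\le\eta_0\,\mathbb E[\mathsf d\max(|\ell|,\ell^2)]\le\eta_0(\eta+2\sqrt\eta).$$

It follows that

$$(A-\alpha)^2\le2\cdot10^{-4}\Delta+\eta^2\le0.021(\Delta+\eta_0).\tag{9}$$

Next, take $\theta=2m/(3A)$. Lemma 3 gives $m^2<10^{-3}$, so (6) applies. Let $\bar\ell$ be $\ell$ clipped to $[-\theta,\theta]$. From $\mathbb E[(\theta+\bar\ell)(1-f)]\ge0$ we get

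$$\theta m\le\theta-\mathbb E|\bar\ell|+\eta_0=\mathbb E\max(|\ell|,\theta)-\mathbb E|\ell|+\eta_0\le\tfrac34A\theta^2+\Delta+\eta_0.$$

Thus

$$\Delta+\eta_0\ge\frac{m^2}{3A}.\tag{10}$$

**Step 2: completing the square.** Let $\mathcal I$ be the set of pairs $(j,l)\ne(1,0)$ with $j$ odd. For these pairs, put

$$\lambda_{j0}=\beta2^{-j}-p^j\ge\tfrac13\beta2^{-j},\qquad \lambda_{jl}=\beta2^{-j}\tau^l\quad(l\ge1).$$

Also put $p'=p-\beta/2$. Add $\beta/3$ times the slack in (1) to $C(f)$. The terms with even $j$ vanish if $f$ is odd, and are nonpositive if $\beta\ge12p^2$. Therefore

$$C(f)\le\frac\beta3+p'\alpha^2-\sum_{\mathcal I}\lambda_{jl}W_{jl}.$$

For $0<\rho<1$, define

$$\Theta_\rho(y)=\mathbb E\operatorname{sgn}\big(\rho y+\sqrt{1-\rho^2}\,G\big)=\int_0^\infty e^{s^2/2}\sin(sy)\,\nu_\rho(ds),\qquad \nu_\rho(ds)=\frac2\pi e^{-s^2/(2\rho^2)}\frac{ds}s.$$

Set $\chi=\Theta_p-\beta\Theta_{1/2}$ and $\bar\nu=\nu_p+\beta\nu_{1/2}$. Let $\chi_{jl}$ be the components of the odd function $\chi(\ell)$. We have

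$$-\lambda_{jl}\|f_{jl}\|^2\le2\langle f_{jl},\chi_{jl}\rangle+\|\chi_{jl}\|^2/\lambda_{jl}.$$

Summing over $\mathcal I$ gives

$$C(f)\le\frac\beta3+p'\alpha^2+2\mathbb E[f\chi(\ell)]-2\alpha\,\mathbb E[\ell\chi(\ell)]+\sum_{\mathcal I}\frac{\|\chi_{jl}\|^2}{\lambda_{jl}}.\tag{11}$$

**Step 3: separating the Gaussian terms.** Put $A_k=A\,(k-2)!!$ for odd $k$ and $A_k=A^2(k-2)!!$ for even $k$, with $(-1)!!=0!!=1$. Then

$$\int s^ke^{cs^2}d\nu_\rho=A_k(\rho^{-2}-2c)^{-k/2},\qquad H(\rho)=\sum_{j\text{ odd}}\frac{A_j^2}{j!}\rho^j.\tag{12}$$

In one coordinate,

$$e^{\mathrm iuz_i}=\phi(u)+\mathrm i\sqrt p\,\sin u\;\xi_i-\sqrt{pq}\,(1-\cos u)\,\zeta_i.\tag{13}$$

Let $|S|=j$ be odd, and write $a_S=\prod_{i\in S}a_i$ and $V_S=\sum_{i\in S}w_i^2$. By (13), the coefficient of $\prod_{i\in S}\xi_i$ in $e^{s^2/2}\sin(s\ell)$ is

$$(-1)^{(j-1)/2}a_S\,s^je^{D(s)}\prod_{i\in S}r(w_is).$$

By (7) and $|r|\le1$, the last product differs from $1$ by at most $s^2V_S/6$. The corresponding coefficient of $\chi(\ell)$ is therefore

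$$(-1)^{(j-1)/2}a_S\big[(p^j-\beta2^{-j})A_j+e_S\big],$$

where, by (8),

$$|e_S|\le\int s^j\Big(\frac{\omega s^4}{24}e^{s^2/2}+\frac{s^2V_S}6\Big)d\bar\nu.\tag{14}$$

We also have

$$\sum_{|S|=j}a_S^2\le\frac1{j!},\qquad \sum_{|S|=j}a_S^2V_S\le\frac\omega{(j-1)!},\qquad V_S\le1.6j.\tag{15}$$

The case $j=1$ gives $\mathbb E[\ell\chi(\ell)]=p'A+\sum_ia_i^2e_{\{i\}}$. By (12) and $H(1/2)=1/3$,

$$\sum_{j\ge3\text{ odd}}\lambda_{j0}\frac{A_j^2}{j!}=\frac\beta3-H(p)+p'A^2.$$

Sheppard's formula gives $\mathbb E\chi(|G|)=H(p)-\beta/3$. Expand the squares in (11), and use $\alpha\le A$ and $p'\le p$. The result is

$$C(f)\le H(p)+p(A-\alpha)^2+2\big(\mathbb E[f\chi(\ell)]-\mathbb E\chi(|G|)\big)+R_1+R_2+R_3,\tag{16}$$

where, with $j$ odd throughout,

$$R_1=2\sum_{j\ge1}A_j\sum_{|S|=j}a_S^2|e_S|,\qquad R_2=\frac3\beta\sum_{j\ge3}2^j\sum_{|S|=j}a_S^2e_S^2,\qquad R_3=\frac1\beta\sum_{j\ge1,\,l\ge1}2^j\tau^{-l}\|\chi_{jl}\|^2.$$

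**Step 4: bounding the remainders.** Let $I(k,c)=\int s^ke^{cs^2}d\bar\nu$. From (12), $p\le1/10$ and $p^3\le\beta/12$, we get

$$I(3,\tfrac12)\le0.222\beta,\quad I(5,1)\le0.426\beta,\quad I(4,1)\le0.33\beta,\quad I(4,\tfrac32)\le1.29\beta.$$

*The term $R_1$.* Summing over odd $j$, we have $\sum A_js^{j-1}/(j-1)!=Ae^{s^2/2}$, and hence $\sum A_js^j/j!\le Ase^{s^2/2}$. By (14) and (15),

$$R_1\le2A\omega\Big(\frac{I(5,1)}{24}+\frac{I(3,\frac12)}6\Big)\le0.088\,\beta\omega.$$

*The term $R_2$.* Apply Minkowski's inequality to (14), in the $\ell^2$ norm with weights $2^ja_S^2$. The first summand of the integrand has norm at most $\frac\omega{24}s^4e^{3s^2/2}$. For the second, use (15) and

$$\sum_{j\ge3\text{ odd}}\frac{j\,y^j}{(j-1)!}\le\tfrac32y^2\sinh y\le\tfrac34y^2e^y$$

with $y=2s^2$. Its norm is at most $\sqrt{2\omega/15}\,s^4e^{s^2}$. Since $\omega\le0.0059$,

$$R_2\le\frac3\beta\Big(\frac\omega{24}I(4,\tfrac32)+\sqrt{\frac{2\omega}{15}}\,I(4,1)\Big)^2\le\frac3{64}\beta\omega\le0.047\,\beta\omega.$$

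*The term $R_3$.* Write $R_3=\|\chi(\ell)\|_*^2/\beta$, where $\|\cdot\|_*$ is the weighted seminorm in its definition. With $u_i=w_is$ and $v_i=1-\cos u_i$, set

$$X_i=\phi(u_i)^2,\qquad Y_i=2p\sin^2u_i,\qquad Z_i=pq\,v_i^2/\tau.$$

Then $X_i\ge Y_i$ and $\sum_iY_i\le2s^2$. Since $q/\tau\le2.025$, we have $\sum_iZ_i\le0.507\,\omega s^4$. Moreover,

$$X_i+Y_i+Z_i=1+2pv_i+\frac{p^2v_i^2}{1-2p}\le e^{2pv_i}\le e^{a_i^2s^2}.$$

By (13), $\|\sin(s\ell)\|_*^2$ is the sum of those terms of $\prod_i(X_i+Y_i+Z_i)$ that contain an odd number of $Y$'s and at least one $Z$. Single out one factor $Z_i$. The terms with an odd number of $Y$'s among the remaining indices sum to

$$\tfrac12\Big[\prod_{k\ne i}(X_k+Y_k+Z_k)-\prod_{k\ne i}(X_k-Y_k+Z_k)\Big]\le\tfrac12e^{s^2}.$$

Singling out one $Y$ shows that they also sum to at most $2s^2e^{s^2}$. Hence

$$\|e^{s^2/2}\sin(s\ell)\|_*\le0.504\sqrt\omega\,s^2e^{s^2}\min(1,2s).$$

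Use the bound $1$ against $\nu_{1/2}$ and the bound $2s$ against $\nu_p$. By (12),

$$R_3\le\frac{0.504^2\,\omega}\beta\Big(\frac\beta\pi+\frac{2Ap^3}{0.98^{3/2}}\Big)^2\le0.053\,\beta\omega.$$

By (8), the three bounds give

$$R_1+R_2+R_3\le0.188\,\beta\omega\le11.1\,\beta\Delta.\tag{17}$$

**Step 5: absorbing the remainders.** Let $c_\rho=\rho/\sqrt{1-\rho^2}$, and let $T$ have density $te^{-t^2/2}$ on $t>0$. Then $\Theta_\rho(|y|)=Ac_\rho\,\mathbb E\min(|y|,T/c_\rho)$. By (5),

$$\min(|y|,t)=\frac2\pi\int_0^\infty\frac{(1-\cos sy)(1-\cos st)}{s^2}\,ds.$$

Therefore

$$\mathbb E\Theta_\rho(|G|)-\mathbb E\Theta_\rho(|\ell|)=Ac_\rho\int \Lambda(s/c_\rho)\,\sigma(ds),$$

where

$$\Lambda(u)=1-\mathbb E\cos(uT)=ue^{-u^2/2}\int_0^ue^{t^2/2}dt\in[1-e^{-u^2/2},\,2].$$

By (8),

$$\int e^{-s^2/(2c_p^2)}\sigma(ds)\le A\omega c_p^3/24\le0.002\Delta.$$

So the difference of expectations is at least $0.998Ap\Delta$ for $\rho=p$, and at most $2A\Delta/\sqrt3$ for $\rho=1/2$.

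On $y\ge0$, the function $\Theta_p$ is increasing and concave, with $\Theta_p(1)\ge Ac_p(1-c_p^2/6)\ge Ap$. Also $\Theta_{1/2}(y)\le\min(y,1)$. Thus $\chi(y)\ge(Ap-\beta)\min(y,1)$. Since $f\chi(\ell)=(1-\mathsf d)\chi(|\ell|)$, we obtain

$$\mathbb E[f\chi(\ell)]-\mathbb E\chi(|G|)\le-(0.795p-0.93\beta)\Delta-(0.795p-\beta)\eta_0.$$

Substituting this, (9) and (17) into (16) gives

$$C(f)\le H(p)-(1.56p-13\beta)(\Delta+\eta_0).$$

The factor $1.56p-13\beta$ is nonnegative, so (10) completes the proof. ∎

### C.5 Proof of Theorem 5

*Part 1.* Condition on $(|x_i|)_i$. The signs can then be taken uniform, and the router is an odd function of their masked vector. Its conditional mean is zero, so its consistency is the average of the conditional consistencies. We may therefore assume uniform binary data.

For odd $f$, (1) gives $\sum_j2^{-j}W_{j0}\le1/3$. Since $p^j\le8p^32^{-j}$ for $j\ge3$,

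$$C(f)\le(p-4p^3)\alpha^2+\tfrac83p^3.$$

Suppose that $C(f)>H(p)$. As $H(p)\ge A^2(p+p^3/6)$, we get

$$A^2-\alpha^2<\Big(\frac83-\frac{25A^2}6\Big)\frac{p^2}{1-4p^2}<1.5\cdot10^{-4}.$$

So $\alpha\ge A-10^{-4}$. Proposition 4 with $\beta=12p^3$ now gives a contradiction.

*Part 2.* It suffices to treat two-way routers. Suppose that $\kappa(f)>H(p)\ge A^2p$. From $C(f)\le p\alpha^2+p^2(1-m^2)$, we get $\alpha^2>(A^2-p)(1-m^2)$. Lemma 3 then forces $A^2m^2<100p$. Hence $A^2-\alpha^2<101p$, and $\alpha\ge A-10^{-4}$.

Apply Proposition 4 with $\beta=12p^2$. Since $H(p)\le0.64p$,

$$C(f)\le H(p)-0.65\,pm^2\le H(p)(1-m^2),$$

which is a contradiction.

*Part 3.* Use (1) and $p^j\le4p^22^{-j}$ for $j\ge2$. This gives

$$C(f)\le(p-6p^2)\alpha^2+4p^2(1-m^2).$$

Now apply Lemma 3 and $4-6A^2<0.181$. ∎

### C.6 Proof of Theorem 6

*Part 1.* Let $p\ge2/3$ and take $\delta=q$ in Lemma 2. The terms with $l\ge1$ vanish, leaving

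$$m^2+\sum_{j\ge1}\big[2p^j-(3p-2)^j\big]W_{j0}\le1.$$

Since $0\le3p-2\le p$, each bracket is at least $\big(2-\frac{3p-2}p\big)p^j=p^j/J(p)$. Hence $C(f)\le J(p)(1-m^2)$. The first-feature router attains equality.

For the converse, consider the event $z_1+z_2<0$. Given the four values of $(x_1,x_2)$, its probabilities are $0,\ pq,\ pq$ and $1-q^2$. The router that tests this event has

$$\kappa=\frac{p(3+2q+3q^2)}{(1+3q)(3-2q+3q^2)}=J(p)+\frac{2p^2q(3q-1)}{(1+q)(1+3q)(3-2q+3q^2)}.$$

This exceeds $J(p)$ whenever $p<2/3$.

*Part 2.* For $p=\delta=1/2$ and odd $f$, the expectation (2) equals $3C(f)$. All three views are zero with probability $4^{-n}$, and then the integrand is zero. This gives the upper bound.

For almost every $w$, the product $\langle w,z\rangle$ vanishes on $\{-1,0,1\}^n$ only at $z=0$. The coupling satisfies $z^1=z^0+z^2$. For $f=\operatorname{sgn}\langle w,\cdot\rangle$, the integrand therefore equals $1$ unless all three views are zero. ∎

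### C.7 Proof of Corollary 7

The views are independent given $x$, so Cauchy–Schwarz gives $\mathbb E[f(z)g(z')]\le\sqrt{C(f)C(g)}$. Theorems 5 and 6 give the upper bounds. As $n\to\infty$, these are approached by a hyperplane and by the first-feature router with a fair coin on the empty view, respectively. ∎

### C.8 Proof of Theorem 8

We use the Loomis–Whitney inequality for product measures (Finner 1992). It states that if $K\ge2$ blocks of variables are independent and the event $E_k$ does not depend on block $k$, then

$$\Pr\Big[\bigcap_kE_k\Big]\le\prod_k\Pr[E_k]^{1/(K-1)}.$$

Set $\gamma=\sqrt\mu$ and $K=\lfloor\frac12\sqrt{\log_2(1/\mu)}\rfloor$, so that $\gamma\le2^{-2K^2}$. We may assume that $K$ is large in terms of $p$.

**Step 1: removing buckets favored by the mask.** Fix a mask and a seed. Call a bucket *heavy* for them if its probability over $x$ exceeds $\gamma$. At most $1/\gamma$ buckets are heavy.

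The mask and seed of one view are independent of the bucket of the other view. So that bucket is heavy for them with probability at most $\mu/\gamma=\gamma$. Let $\tilde h$ equal $h$, except that it abstains whenever its output is heavy. Then

$$\operatorname{Agr}(h)\le2\gamma+\mathbb E_x\sum_b\Pr[\tilde h=b\mid x]^2.$$

**Step 2: sampling the mask in blocks.** Put $N=\lceil pK\rceil$. Independently assign each feature to one of $K$ blocks uniformly at random, and mark it with probability $pK/N$. Choose a uniform $N$-element set $L$ of blocks, and let $O_L$ consist of the marked features in those blocks. This mask has the correct law.

Let $\Pi$ record the blocks, the marks and the seed. Put $y_b=\Pr_L[\tilde h(x[O_L])=b]$, a function of $x$ and $\Pi$. By Jensen's inequality,

$$\operatorname{Agr}(h)\le2\gamma+\mathbb E_{x,\Pi}\sum_by_b^2.$$

**Step 3: each bucket needs a particular block.** Fix $\Pi$, and let $\pi_b=\sum_L\Pr_x[\tilde h(x[O_L])=b]$. Then $\pi_b\le2^K\gamma$ and $\sum_b\pi_b\le2^K$.

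Let $E_{b,k}$ be the event that $\tilde h(x[O_L])=b$ for some $L$ that omits block $k$. It does not depend on block $k$, and its probability is at most $\pi_b$. Hence

$$\Pr_x\Big[\bigcup_b\bigcap_kE_{b,k}\Big]\le\sum_b\pi_b^{K/(K-1)}\le2^K(2^K\gamma)^{1/(K-1)}\le2^{2-K}.$$

Outside this event, every bucket $b$ has a block that belongs to every $L$ routed to $b$.

**Step 4: counting.** For such $x$, any $t$ of the numbers $y_b$ sum to at most $\Pr[\min L\le t]$. The probabilities $P_t=\Pr[\min L=t]$ are nonincreasing and satisfy $P_t\le\frac NK\big(\frac{K-N}{K-1}\big)^{t-1}$.

Sort the $y_b$ in nonincreasing order. Two summations by parts give

$$\sum_ty_t^2\le\sum_ty_tP_t\le\sum_tP_t^2\le\frac{(N/K)^2}{1-\big(\frac{K-N}{K-1}\big)^2}=J(p)+O_p(1/K).$$

For the remaining $x$, we use $\sum_by_b^2\le1$. Thus

$$\operatorname{Agr}(h)\le J(p)+O_p(1/K)+2^{2-K}+2\gamma.\qquad∎$$

## D Discussion of the assumptions

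**Oddness.** Theorem 5(1) needs this hypothesis when the features are continuous. For i.i.d. Gaussian features, test whether some observed feature exceeds its $\big(1-\frac{\ln2}{pn}\big)$-quantile. The answer is negative on one view with probability tending to $1/2$, and on both with probability tending to $2^{p-2}$. The consistency tends to $2^p-1$, which is $0.0718$ at $p=1/10$. Theorem 5(2) shows that uniform binary features allow no such gain when $p$ is small.

**Independence.** Theorem 8 needs a hypothesis of this kind. If all coordinates equal one continuous variable, any two nonempty views can agree on its quantile interval, however many buckets there are.
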